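# How Many Edges Can Outliers Destroy? Gaussian Graphical Models Below the Corruption Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian graphical models on $d$ variables, with degree at most $k$, when an $\epsilon$-fraction of the samples is arbitrarily corrupted. Existing guarantees for edge selection need the smallest nonzero partial correlation $\theta$ to be at least of order $\epsilon$, because a weaker edge can always be erased. We ask how many such edges can be erased *at the same time*.

(a) In large dimension, the minimax number of wrong edges is of order $k^2\epsilon^2/\theta^2$. It does not grow with $d$, needs no condition number bound, and is attained with $O(k\log d/\theta^2)$ samples.

(b) For well-conditioned models the minimax number is of order $\epsilon^2/\theta^2$. A joint version of Robust Hard Thresholding attains it up to $\log^2(1/\epsilon)$, in polynomial time, from $\widetilde O(\epsilon^2/\theta^4)$ samples when $k$ is bounded.

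(c) Below that sample size, low-degree polynomials cannot distinguish a corrupted perfect matching from the empty graph.

## 1 Introduction

Neighborhood selection [MB06] learns a Gaussian graphical model through $d$ sparse regressions, one per variable. Liu, Li and Caramanis [LLC19] made it robust by solving each regression with hard thresholding and a trimmed gradient. Their procedure, Robust NS, recovers a well-conditioned model when every edge has strength at least of order $\epsilon\sqrt k\log(nd)+\sqrt{k\log d/n}$.

Exact recovery needs some condition of this kind. Deleting an edge of strength $\theta$ moves the distribution by about $\theta$ in total variation, so an adversary can erase any given edge with $\theta\ll\epsilon$. An analysis of one regression at a time therefore cannot exclude the loss of every weak edge.

However, the $d$ regressions use the same samples and hence the same outliers. An outlier that biases many regressions must be atypical in many places, and this can expose it. So how many edges can an $\epsilon$-fraction of outliers destroy in total? We are interested in $n\ll d$, where the precision matrix cannot be estimated consistently in Frobenius norm.

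**Main Contributions.**

1. We determine the minimax number of wrong edges up to universal constants (Theorem 4.2). It is $\Lambda^2\epsilon^2/\theta^2$, where $\Lambda\le k+1$ bounds the top eigenvalue of the precision matrix scaled to unit diagonal. The sample size $O(k\log d/\theta^2)$ has the same order as that of [MVL20] for uncorrupted data.

2. We formulate a *joint* version of the Robust Descent Condition (RDC) of [LLC19], in which all $d$ regressions share one budget for the bias. Hard thresholding preserves this budget (Theorem 3.1).

3. We certify the joint RDC in polynomial time. The error of the resulting estimator is an entrywise small matrix plus a matrix whose Frobenius norm does not grow with $d$ (Theorem 4.1). It misclassifies $O(\epsilon^2\log^2(1/\epsilon)/\theta^2)$ edges (Corollary 4.1). Robust NS, in contrast, can lose every edge even with infinite data (Proposition 4.1).

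4. We prove a low-degree lower bound that matches the $\epsilon^2/\theta^4$ sample size of this algorithm up to logarithms (Theorem 4.3).

As an illustration, let the graph be a perfect matching, let $\epsilon$ be a small constant, and let $\theta=d^{-1/10}$. Each of the $d/2$ edges can be erased individually. Yet $\widetilde O(d^{1/5})$ samples identify all but $O(d^{1/5})$ of them, and $\widetilde O(d^{2/5})$ samples do so in polynomial time. With polynomially fewer than $d^{2/5}$ samples, polynomials of polylogarithmic degree cannot detect that any edge is present.

### Related work

**Robust estimation of graphical models.** The methods of [YL15, WG17, LT18, LLC19], and of [PS26] for latent variable models, come with norm bounds or conditions for exact recovery. To our knowledge, the number of wrong edges below the corruption level has not been studied. Without corruption, [MVL20] recover the graph with no condition number assumption. [JL15] show that the KL divergence between two models need not grow with the number of edges on which they differ. Our factor $\Lambda^2$ quantifies a similar effect.

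**Dimension-free robustness.** A Gaussian covariance can be estimated to relative Frobenius error $\widetilde O(\epsilon)$ in polynomial time [DKK+16]. For well-conditioned models, thresholding the inverse gives $\widetilde O(\epsilon^2/\theta^2)$ wrong edges, but this uses $n\gtrsim d^2$ samples. Structural constraints reduce the sample size [DMR20, OJN26]. Still, any argument through global Frobenius or total variation error needs $n\gtrsim d$. Our sample sizes depend on $d$ only through logarithms.

**Robust sparse estimation.** Semidefinite relaxations for a single sparse parameter appear in [BDLS17, LN24]. Our algorithm also borrows recentered reweighting [CDG19, DM22], iterative refinement of a covariance estimate [DKK+16], the symmetrization of [CLL11], and the debiasing step of [JvdG15]. The minimum distance method is due to Yatracos [Yat85]. Our lower bound uses moment matching as in [DKS17], and its threshold is the analogue of the one for sparse means in [BB20]. A related Hermite calculation for a hidden permutation, without corruption, is in [EH23].

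**Notation.** For a matrix $V$, $V_j$ is its $j$-th column, and $\|V\|_1,\|V\|_\infty$ are *entrywise* norms. We write $M[v]=v^\top Mv$ and $v^{\otimes2}=vv^\top$, treating matrices as vectors when needed. The operator $P_{k'}$ keeps the $k'$ largest entries in magnitude of each column. We set
$$\ell=\log(nd),\qquad L=\log(1/\epsilon),\qquad \tau=\sqrt{\ell/n}.$$

## 2 Problem formulation

Let $\mathbb P_\Theta=\mathcal N(0,\Sigma)$ with $\Sigma=\Theta^{-1}$. Its edge set is $\mathcal E(\Theta)=\{\{a,b\}:a\ne b,\ \Theta_{ab}\neq0\}$.

**Definition 2.1 (Corruption).** Under *adaptive* $\epsilon$-corruption, an adversary sees i.i.d. samples $x_i\sim\mathbb P_\Theta$ and replaces at most an $\epsilon$-fraction of them. Under *oblivious* $\epsilon$-corruption, the samples are i.i.d. from a law within total variation distance $\epsilon$ of $\mathbb P_\Theta$. We denote the observed samples by $\tilde x_i$.

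The first model is that of [LLC19]. The second contains Huber's contamination model.

**Definition 2.2 (Model class).** Let $1\le k<d$, $0<\theta<1$ and $2\le\Lambda\le k+1$. Put $\bar\Theta_{ab}=\Theta_{ab}/\sqrt{\Theta_{aa}\Theta_{bb}}$. The class $\mathcal C(k,\theta,\Lambda)$ consists of all $\Theta\succ0$ such that the graph has degree at most $k$, every edge has $|\bar\Theta_{ab}|\ge\theta$, and $\|\bar\Theta\|_{\rm op}\le\Lambda$.

By Gershgorin's theorem, the last condition is vacuous when $\Lambda=k+1$.

For the polynomial-time results we assume that $\Theta$ is **well conditioned**: $I\preceq\Theta\preceq\rho I$ for a known constant $\rho$. This implies $\|\bar\Theta\|_{\rm op}\le\rho$. In those results, the constants $c,C$ may depend on $\rho$. Elsewhere they are universal.

## 3 Joint estimation via Robust Hard Thresholding

In this section $\Theta$ is well conditioned and has degree at most $k$. The column $\Theta_j$ minimizes $\frac12\beta^\top\Sigma\beta-\beta_j$, which is the $j$-th neighborhood regression up to scale. We stack the $d$ iterates in a matrix $B$, so the population gradient is $G(B)=\Sigma B-I$. Set
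$$k'=\lceil\rho^2\rceil(k+1),\qquad \bar k=k'+k+1,\qquad q=1-\frac1{4\rho}.$$

### Joint Robust Descent Condition

The RDC of [LLC19] allows a bias $\psi$ in each column, and thus $\psi\sqrt d$ in Frobenius norm. The following condition allows $\psi$ only once.

**Definition 3.1 (Joint RDC).** An estimate $\widehat G$ satisfies the $(\alpha,\xi,\psi)$-joint RDC at $B$ if, for all $V\in\mathbb R^{d\times d}$,
$$|\langle\widehat G-G(B),V\rangle|\le\alpha\sum_j\|B_j-\Theta_j\|_2\|V_j\|_2+\xi\|V\|_1+\psi\|V\|_F .$$

We track the error of the iterates through the convex sets
$$\mathcal D(r,s)=\{A+F:\ \max_j\|A_j\|_2\le r,\ \|F\|_F\le s\}.$$

**Theorem 3.1 (Meta-Theorem).** *Suppose that $B-\Theta\in\mathcal D(r,s)$ and that $\widehat G$ satisfies the $(\alpha,\xi,\psi)$-joint RDC at $B$ with $\alpha\le1/(8\rho)$. Then*
$$P_{k'}(B-\widehat G)-\Theta\in\mathcal D\big(qr+2\sqrt{\bar k}\,\xi,\ qs+2\psi\big).$$

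The statement is deterministic. Its proof is in Appendix B.

## 4 Main Results

### 4.1 Gradient estimation

We use one weight vector for all $d^2$ coordinates. Put
$$\lambda=\begin{cases}(\epsilon^2\ell/n)^{1/4}&\text{under oblivious corruption,}\\ k\,(\epsilon^2\ell/n)^{1/4}&\text{under adaptive corruption,}\end{cases}\qquad \eta=C_0\lambda^2/\epsilon,$$
where $C_0$ is a large constant.

**Definition 4.1 (Shared-weight mean).** The procedure $\mathsf{Mean}(\{\tilde\phi_i\}_{i\le n};M,\gamma)$ starts at $\nu=0$ and repeats the following step $\lceil\log_2n\rceil$ times. Minimize $h\ge0$ over $w\in[0,1]^n$ and symmetric $Z$, subject to
$$\sum_iw_i\ge(1-2\epsilon)n,\qquad \frac1n\sum_iw_i(\tilde\phi_i-\nu)^{\otimes2}\preceq(1+h\gamma)M+Z,\qquad\|Z\|_\infty\le h\eta. \tag{1}$$
Then replace $\nu$ by $\nu+\frac1n\sum_iw_i(\tilde\phi_i-\nu)$. The output is the last $\nu$.

We apply this to features $\phi(x)=B'^\top xx^\top B$. For $S\succeq0$, define the quadratic form
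$$K_S[V]=2\operatorname{tr}(HSHS),\qquad H=\text{the symmetric part of }B'VB^\top .$$
Since $\langle V,\phi(x)\rangle=x^\top Hx$, the covariance of $\phi(x)$ is $K_\Sigma$. The matrices $B',B$ in $K_S$ are always those of the features being averaged.

We obtain a proxy $S$ for $\Sigma$ from the current iterate. Given $(B,r,s)$, let $\widetilde B$ be the symmetric matrix whose $(a,b)$ entry is the smaller of $B_{ab},B_{ba}$ in magnitude. Set
$$\delta=2\sqrt{\bar k}\,r+2s,\qquad\gamma=\min\{1,\epsilon L^2+4\delta\},\qquad S=\begin{cases}I&\text{if }\gamma=1,\\(\widetilde B-\delta I)^{-1}&\text{if }\gamma<1.\end{cases} \tag{2}$$

**Algorithm 1 (Joint Robust Hard Thresholding).** Let $T=2\lceil4\rho\log n\rceil$, and let $C_1$ be a large constant. Under adaptive corruption, every call to $\mathsf{Mean}$ uses the same $n$ samples. Under oblivious corruption, each call uses $n$ fresh samples, for a total of $O(n\log n)$.

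1. Set $B^{(0)}=0$, $r_0=\rho$ and $s_0=0$. For each $t$, compute $(S_t,\gamma_t)$ from $(B^{(t)},r_t,s_t)$ by (2).
2. For $t=0,\dots,T-1$, set
$$\widehat G=\mathsf{Mean}(\{\tilde x_i\tilde x_i^\top B^{(t)}\};K_{S_t},\gamma_t)-I,\qquad B^{(t+1)}=P_{k'}(B^{(t)}-\widehat G),$$
$$r_{t+1}=qr_t+C_1\sqrt k\,\lambda,\qquad s_{t+1}=qs_t+C_1\sqrt{\epsilon\gamma_t}.$$
3. Find a symmetric $\bar B$ with $\|\bar B\|_{\rm op}\le\rho$, $\max_j\|\bar B_j\|_1\le\rho\sqrt{\bar k}$ and $\bar B-B^{(T)}\in\mathcal D(r_T,s_T)$.
4. Output $\widehat\Theta=2\bar B-\mathsf{Mean}(\{\bar B\tilde x_i\tilde x_i^\top\bar B\};K_{S_T},\gamma_T)$.

### 4.2 Statistical guarantees

**Theorem 4.1.** *Let $\Theta$ be well conditioned with degree at most $k$. Suppose that $\tau\le\epsilon\le c$, $n\ge\ell^3$ and $k\lambda^2\le c$. Under either corruption model, with probability at least $1-d^{-2}$, Algorithm 1 returns $\widehat\Theta=\Theta+A+F$ with*
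$$\|A\|_\infty\le C(\lambda+k\lambda^2),\qquad\|F\|_F\le C\Big(\epsilon\log\frac1\epsilon+\sqrt{\epsilon\min\{1,k\lambda\}}\Big).$$

*Time complexity.* The algorithm solves $O(\log^2n)$ semidefinite programs of size polynomial in $n$ and $d$. The exponent does not depend on $k,\theta$ or $\epsilon$. We treat the programs as solved exactly. The method is considerably slower than coordinatewise trimming.

*Statistical accuracy and robustness.* The matrix $A$ vanishes as $n\to\infty$ with $\epsilon$ fixed. The remaining bias is bounded in total over all $d^2$ entries. Thus, for every $t>2\|A\|_\infty$, at most $4\|F\|_F^2/t^2$ entries have error above $t$. No lower bound on the edge strengths is needed.

### 4.3 The number of wrong edges

The next theorem answers our question. It makes no conditioning assumption.

**Theorem 4.2 (Minimax number of wrong edges).** *Let $0<\epsilon\le c$. The following hold under either corruption model.*

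*(a) If $n\ge Ck\log d/\theta^2$, there is an estimator $\widehat{\mathcal E}$ such that, for every $\Theta\in\mathcal C(k,\theta,\Lambda)$, with probability at least $1-d^{-2}$,*
$$|\widehat{\mathcal E}\,\triangle\,\mathcal E(\Theta)|\le C\Lambda^2\epsilon^2/\theta^2 .$$

*(b) Let $\theta\le\epsilon/9$ and $d\ge\Lambda\epsilon^2/\theta^2$. For every $n$ and every estimator, there are $\Theta\in\mathcal C(k,\theta,\Lambda)$ and a corruption such that, with probability at least $1/4$,*
$$|\widehat{\mathcal E}\,\triangle\,\mathcal E(\Theta)|\ge c\Lambda^2\epsilon^2/\theta^2 .$$
*For $\Lambda=2$, one can take $I\preceq\Theta\preceq3I$.*

Taking $\Lambda=k+1$ gives the order $k^2\epsilon^2/\theta^2$ for unrestricted models of degree $k$. The estimator in (a) compares conditional laws on small sets of vertices, and we do not claim that it is efficient. For well-conditioned models, Algorithm 1 comes within a factor $L^2$ of the optimum.

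**Corollary 4.1.** *Let $\Theta\in\mathcal C(k,\theta,\Lambda)$ be well conditioned and let $\epsilon\le c$. Under oblivious corruption, suppose that*
$$n\ge C\Big(\frac{\epsilon^2}{\theta^4}+\frac{k^4}{\epsilon^2}\Big)\ell+\ell^3 .$$
*Under adaptive corruption, replace $C$ by $Ck^4$ in this condition. Then, with probability at least $1-d^{-2}$, the set $\widehat{\mathcal E}=\{\{a,b\}:a<b,\ |\widehat\Theta_{ab}|>\theta/2\}$ satisfies*
$$|\widehat{\mathcal E}\,\triangle\,\mathcal E(\Theta)|\le C\epsilon^2\log^2(1/\epsilon)/\theta^2 .$$

Trimming each coordinate separately gives no such bound.

**Proposition 4.1.** *Let $d$ be even. There are a model whose graph is a perfect matching with $|\bar\Theta_{ab}|\ge\epsilon/2$ on every edge, and a Huber $\epsilon$-contamination of it, such that $(\tilde x_a,\tilde x_b)$ and $(-\tilde x_a,\tilde x_b)$ have the same law for all coordinates $a\neq b$.*

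In this example every product $\tilde x_a\tilde x_b$ is symmetric, so the population trimmed gradient at zero vanishes. Robust NS stays at its initial point and misses all $d/2$ edges. All Kendall and Spearman correlations vanish too. On the same data, the estimator of Theorem 4.2 makes $O(1)$ mistakes.

### 4.4 A computational threshold

For bounded $k$, Theorem 4.2 uses about $\theta^{-2}$ samples and Corollary 4.1 uses about $\epsilon^2\theta^{-4}$. We give evidence that this gap is inherent.

Let $d=2m$ and write $x=(y,z)$. For a permutation $\pi$ of $[m]$, let $\mathcal N_{\pi,\omega}$ be the law under which the pairs $(y_a,z_{\pi(a)})$ are independent standard bivariate normals with correlation $\omega$. With $\kappa=(1-\epsilon)/\epsilon$, consider the contaminated law
$$(1-\epsilon)\,\mathcal N_{\pi,\theta}+\epsilon\,\mathcal N_{\pi,-\kappa\theta}.$$
Under $\mathbb P$, draw $\pi$ uniformly and then draw $n$ samples from this law. Under $\mathbb Q$, draw $n$ samples from $\mathcal N(0,I)$.

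**Theorem 4.3.** *Let $\epsilon\le1/2$, $D\ge1$ and $2D\theta^2\le\epsilon^2$. Every polynomial $f$ of degree at most $D$ in the samples satisfies*
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\big(e^{2nD^2\theta^4/\epsilon^2}-1\big)\operatorname{Var}_{\mathbb Q}f .$$

Hence degree-$D$ polynomials do not separate $\mathbb P$ from $\mathbb Q$ when $n\ll\epsilon^2/(D^2\theta^4)$. On the other hand, when $d\theta^2\to\infty$, any estimator with at most $d/16$ wrong edges yields a test between them (Appendix D). Low-degree bounds are standard evidence for computational hardness, but Theorem 4.3 is not a lower bound against all polynomial-time algorithms.

---

## Appendix A. Proofs for the gradient estimator

Call points $\phi_1,\dots,\phi_n$, with average $\bar\phi$, *$\eta$-regular* for $(\mu,K)$ if:

- **(R1)** $\|\bar\phi-\mu\|_\infty\le\sqrt{\epsilon\eta}$.
- **(R2)** $\|\frac1n\sum_i(\phi_i-\mu)^{\otimes2}-K\|_\infty\le\eta$.
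- **(R3)** For all $v$ and all $u\in[0,1]^n$ with $\sum_iu_i\le4\epsilon n$,
$$\frac1n\sum_iu_i\langle v,\phi_i-\mu\rangle^2\le C\epsilon L^2K[v]+\eta\|v\|_1^2.$$

We repeatedly use the following **duality fact**. If $|\langle e,v\rangle|\le\sum_lN_l(v)$ for all $v$, where the $N_l$ are seminorms, then $e=\sum_le_l$ with $|\langle e_l,v\rangle|\le N_l(v)$ for all $v$. It holds because support functions add under Minkowski sums.

### A.1 The shared-weight mean

**Lemma A.1.** *Let the $\phi_i$ be $\eta$-regular for $(\mu,K)$, and let $\tilde\phi_i\ne\phi_i$ for at most $2\epsilon n$ indices. Suppose that $(1-\gamma)M\preceq K\preceq M$ with $M\succeq0$ and $\epsilon L^2\le\gamma\le1$. Suppose also that $\epsilon\le c$, $\|\mu\|_\infty\le C$ and $\epsilon\eta\ge1/n$. Then the output $\nu$ of $\mathsf{Mean}$ satisfies, for all $v$,*
$$|\langle v,\nu-\mu\rangle|\le CN(v),\qquad N(v):=\sqrt{\epsilon\gamma M[v]}+\sqrt{\epsilon\eta}\,\|v\|_1 .$$

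*Proof.* Suppose that the current center satisfies $|\langle v,\nu-\mu\rangle|\le RN(v)$ for all $v$. Initially this holds with $R=C\sqrt n$. It suffices to show that one step replaces $R$ by $C+R/2$.

*The value of (1).* By (R1) and duality, $\bar\phi-\nu=a+b$ with $\|a\|_\infty\le(R+1)\sqrt{\epsilon\eta}$ and $b^{\otimes2}\preceq(R+1)^2\epsilon\gamma M$. Therefore
$$\frac1n\sum_i(\phi_i-\nu)^{\otimes2}=\frac1n\sum_i(\phi_i-\bar\phi)^{\otimes2}+(\bar\phi-\nu)^{\otimes2}\preceq\frac1n\sum_i(\phi_i-\mu)^{\otimes2}+2a^{\otimes2}+2b^{\otimes2}.$$
By (R2), the indicator of the unaltered points is feasible with $h=1+2\epsilon(R+1)^2$. The optimal $h$ is at most this value.

*The new center.* Let $(h,w,Z)$ be optimal and fix $v$. Put $\Gamma=\gamma M[v]+\eta\|v\|_1^2$, so that $\epsilon\Gamma\le N(v)^2\le2\epsilon\Gamma$. Write $f_i=\langle v,\phi_i-\nu\rangle$ and $\tilde f_i=\langle v,\tilde\phi_i-\nu\rangle$.

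Let $\mathcal O$ be the set of altered indices. Put $u_i=1$ on $\mathcal O$ and $u_i=1-w_i$ elsewhere, so $\sum_iu_i\le4\epsilon n$. By (R3),
$$U:=\frac1n\sum_iu_if_i^2\le C\Gamma+8\epsilon R^2N(v)^2\le C(1+\epsilon R^2)\Gamma .$$
The constraints in (1) give $\frac1n\sum_iw_i\tilde f_i^2\le M[v]+h\Gamma$. By (R1) and (R2),
$$\frac1n\sum_if_i^2\ge\frac1n\sum_i\langle v,\phi_i-\mu\rangle^2-\langle v,\bar\phi-\mu\rangle^2\ge M[v]-2\Gamma .$$
Consequently
$$W:=\frac1n\sum_{i\in\mathcal O}w_i\tilde f_i^2=\frac1n\sum_iw_i\tilde f_i^2-\frac1n\sum_if_i^2+U\le C(1+\epsilon R^2)\Gamma .$$
By Cauchy–Schwarz, the new center $\nu^+$ satisfies
$$|\langle v,\nu^+-\bar\phi\rangle|=\Big|\frac1n\sum_{i\in\mathcal O}w_i\tilde f_i-\frac1n\sum_iu_if_i\Big|\le\sqrt{2\epsilon W}+\sqrt{4\epsilon U}\le C(1+\sqrt\epsilon R)N(v).$$
Adding (R1) and taking $\epsilon$ small finishes the proof. ∎

### A.2 Regularity of Gaussian features

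**Lemma A.2.** *Let $\tau\le\epsilon\le c$ and $n\ge\ell^3$. Let $x_i\sim\mathcal N(0,\Sigma)$ be i.i.d. with $\Sigma\preceq I$. Put $\phi_i=B'^\top x_ix_i^\top B$ and $\mu=B'^\top\Sigma B$. Each of the following holds with probability at least $1-(nd)^{-5}$.*

*(a) For fixed $B',B$ whose columns have $\ell_2$ norm at most $4\rho$, the $\phi_i$ are $C\tau$-regular for $(\mu,K_\Sigma)$.*

*(b) Simultaneously for all $B',B$ whose columns have $\ell_1$ norm at most $4\rho\sqrt{\bar k}$, they are $Ck^2\tau$-regular for $(\mu,K_\Sigma)$.*

*Proof.* (a) We use a consequence of Latała's moment inequality [LM17, Lemma 2.8]. If $X_i$ are i.i.d. and centered, $\|X_i\|_{L_p}\le Cp^2$ for $2\le p\le\ell$, and $n\ge\ell^3$, then
$$\Big\|\frac1n\sum_iX_i\Big\|_{L_\ell}\le C\tau. \tag{3}$$
By hypercontractivity, this applies to centered Gaussian polynomials of degree at most four with bounded variance. Markov's inequality makes each entrywise deviation in (R1) and (R2) at most $C\tau$, except with probability $e^{-10\ell}$. A union bound and $\tau\le\epsilon$ give (R1) and (R2).

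For (R3), normalize $\|v\|_1=1$. Put $f_v=\langle v,\phi-\mu\rangle$ and $\sigma_v^2=K_\Sigma[v]\le C$. Let $\mathbb E_n$ denote the sample average, and fix $b>0$. The function $t\mapsto\min(t^2,b^2)$ is $2b$-Lipschitz and vanishes at zero. By symmetrization, contraction, and (3) applied with Rademacher signs $\varsigma_i$,
$$\mathbb E\sup_{\|v\|_1=1}(\mathbb E-\mathbb E_n)\min(f_v^2,b^2)\le Cb\,\mathbb E\Big\|\frac1n\sum_i\varsigma_i(\phi_i-\mu)\Big\|_\infty\le Cb\tau .$$
By McDiarmid's inequality, the supremum is at most $C(b+b^2)\tau$, except with probability $e^{-10\ell}$. We take a union bound over the grid $b=2^jn^{-1/2}\le C\log n$, $j\ge0$.

Now $u_if_v^2\le u_ib^2+f_v^2-\min(f_v^2,b^2)$. Using (R2), $b\le1+b^2$ and $\tau\le\epsilon$, we get
$$\frac1n\sum_iu_if_v(x_i)^2\le C\epsilon b^2+\mathbb E(f_v^2-b^2)_++C\tau .$$
The centered Gaussian quadratic form $f_v$ satisfies $\Pr(|f_v|>t\sigma_v)\le2e^{-ct}$. Hence $\mathbb E(f_v^2-b^2)_+\le\epsilon\sigma_v^2$ once $b\ge CL\sigma_v$. The smallest such grid point has $b^2\le CL^2\sigma_v^2+1/n$, which proves (R3).

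(b) Apply (a) with $B'=B=I$. For general $B',B$ we have
$$\langle V,\phi(x)\rangle=\langle B'VB^\top,xx^\top\rangle,\qquad\|B'VB^\top\|_1\le16\rho^2\bar k\,\|V\|_1 .$$
Thus (R1)–(R3) transfer, with $\eta$ multiplied by $(16\rho^2\bar k)^2$. ∎

### A.3 The covariance proxy

**Lemma A.3.** *If $B$ has $k'$-sparse columns and $B-\Theta\in\mathcal D(r,s)$, then (2) gives $\|S\|_{\rm op}\le2$. Moreover, $(1-\gamma)K_S\preceq K_\Sigma\preceq K_S$ for any choice of features.*

*Proof.* If $0\preceq S_1\preceq S_2$, then
$$\operatorname{tr}(HS_1HS_1)\le\operatorname{tr}(HS_1HS_2)\le\operatorname{tr}(HS_2HS_2).$$
So $K_S$ is monotone in $S$, which settles the case $\gamma=1$.

Otherwise $\delta<1/4$. Write $B-\Theta=A+F$ as in the definition of $\mathcal D(r,s)$. The support $\Omega$ of $\widetilde B-\Theta$ is symmetric and has at most $\bar k$ entries per row. Entrywise, $|\widetilde B-\Theta|\le Y+Y^\top$ with $Y=|A|_\Omega+|F|$. For any vector $v$,
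$$\big\||A|_\Omega\,v\big\|_2^2\le\bar k\sum_{a,b}A_{ab}^2v_b^2\le\bar kr^2\|v\|_2^2 .$$
Hence $\|\widetilde B-\Theta\|_{\rm op}\le\delta$. Since $\Theta\succeq I$, it follows that $(1-2\delta)\Theta\preceq\widetilde B-\delta I\preceq\Theta$. Inverting gives $(1-2\delta)S\preceq\Sigma\preceq S$, and $(1-2\delta)^2\ge1-\gamma$. ∎

## Appendix B. Statistical estimation via Joint Robust Hard Thresholding

*Proof of Theorem 3.1.* We use [LB20, Lemma 1]: for $(k+1)$-sparse $\beta$ and any $z$,
$$\langle\beta-P_{k'}z,\ z-P_{k'}z\rangle\le\tfrac12\sqrt{(k+1)/k'}\ \|\beta-P_{k'}z\|_2^2 .$$
With our choice of $k'$, this implies
$$\Big(1-\frac1{2\rho}\Big)\|P_{k'}z-\beta\|_2^2\le\langle P_{k'}z-\beta,\ z-\beta\rangle. \tag{4}$$

Let $\Delta=B-\Theta$. By duality, $\widehat G-G(B)=E^1+E^2+E^3$, where $\|E^1_j\|_2\le\alpha\|\Delta_j\|_2$, $\|E^2\|_\infty\le\xi$ and $\|E^3\|_F\le\psi$. Apply (4) to $\beta=\Theta_j$ and $z=B_j-\widehat G_j$. Then
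$$z-\beta=(I-\Sigma)\Delta_j-E^1_j-E^2_j-E^3_j,\qquad\|I-\Sigma\|_{\rm op}\le1-1/\rho .$$
The new error $\Delta_j^+$ is $\bar k$-sparse, so
$$\Big(1-\frac1{2\rho}\Big)\|\Delta^+_j\|_2\le\Big(1-\frac1\rho+\alpha\Big)\|\Delta_j\|_2+\sqrt{\bar k}\,\xi+\|E^3_j\|_2 .$$
Writing $\Delta=A+F$, we obtain
$$\|\Delta_j^+\|_2\le\big(qr+2\sqrt{\bar k}\,\xi\big)+\big(q\|F_j\|_2+2\|E_j^3\|_2\big).$$
The second bracket, as a vector indexed by $j$, has norm at most $qs+2\psi$. Splitting each column in proportion to the two brackets proves the claim. ∎

*Proof of Theorem 4.1.* We choose $C_0$ first, then $C_1$, then $c$. For small $c$, the recursions give $r_t\le2\rho$ and $s_t\le1$ for all $t$.

*The iterates.* We show by induction that $\Delta^{(t)}:=B^{(t)}-\Theta\in\mathcal D(r_t,s_t)$. This holds at $t=0$. If it holds at $t$, the columns of $B^{(t)}$ have $\ell_2$ norm at most $4\rho$ and $\ell_1$ norm at most $4\rho\sqrt{\bar k}$.

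Under adaptive corruption, Lemma A.2(b) gives regularity at every step on a single event. Under oblivious corruption, realize the data as i.i.d. pairs $(x_i,\tilde x_i)$ with $\Pr(x_i\ne\tilde x_i)\le\epsilon$. The current batch is independent of $B^{(t)}$, so Lemma A.2(a) applies. The batch has at most $2\epsilon n$ altered points, except with probability $e^{-\epsilon n/3}\le e^{-\ell/(3\epsilon)}$. In both cases, the total failure probability over the $T+1$ calls is at most $d^{-2}$.

Lemmas A.1 and A.3 now apply. For the features $xx^\top B^{(t)}$,
$$\sqrt{K_{S_t}[V]}\le3\|V(B^{(t)})^\top\|_F\le3\rho\|V\|_F+3\sum_j\|\Delta^{(t)}_j\|_2\|V_j\|_2 .$$
Thus the joint RDC holds with
$$\alpha=C\sqrt\epsilon\le\frac1{8\rho},\qquad\xi=C\lambda,\qquad\psi=C\sqrt{\epsilon\gamma_t}.$$
Theorem 3.1 completes the induction.

*The recursions.* Put $\psi_*=\epsilon L+\sqrt{\epsilon\min\{1,k\lambda\}}$. For $t\ge T/2$ we have $q^t\le1/n$, so $r_t\le C\sqrt k\lambda$. By (2),
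$$\sqrt{\epsilon\gamma_t}\le C\psi_*+\sqrt{8\epsilon s_t}.$$
Since $C_1\sqrt{8\epsilon s_t}\le s_t/(8\rho)+C\epsilon$, we get $s_{t+1}\le(1-\frac1{8\rho})s_t+C\psi_*$. Also $(1-\frac1{8\rho})^{T/2}\le n^{-1/2}\le\epsilon$. Therefore
$$r_T\le C\sqrt k\lambda,\qquad s_T\le C\psi_*,\qquad\sqrt{\epsilon\gamma_T}\le C\psi_* .$$

*The last step.* Step 3 is feasible, because $\Theta$ satisfies its constraints. Hence $\Delta:=\bar B-\Theta=A'+F'$ with $\max_j\|A'_j\|_2\le2r_T$ and $\|F'\|_F\le2s_T$. Moreover, $\|\Delta\|_{\rm op}\le2\rho$ and $\|A'\|_{\rm op}\le2\rho+2$.

The constraints on $\bar B$ let us apply Lemmas A.1–A.3 to the final call, where $\sqrt{K_{S_T}[V]}\le3\rho^2\|V\|_F$. By duality, that call returns $\bar B\Sigma\bar B+A''+F''$ with $\|A''\|_\infty\le C\lambda$ and $\|F''\|_F\le C\psi_*$.

Finally, $2\bar B-\bar B\Sigma\bar B-\Theta=-\Delta^\top\Sigma\Delta$. Thus
$$\Theta-\widehat\Theta=\big(A''+A'^\top\Sigma A'\big)+\big(F''+A'^\top\Sigma F'+F'^\top\Sigma\Delta\big).$$
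The entries of the first bracket are at most $C\lambda+4r_T^2$ in magnitude. The second bracket has Frobenius norm at most $C\psi_*$. ∎

*Proof of Corollary 4.1.* The sample size gives $\tau\le\epsilon$ and $\lambda\le c\min\{\theta,\epsilon/k\}$. Theorem 4.1 then gives $\|A\|_\infty\le\theta/4$ and $\|F\|_F\le C\epsilon L$. Since $\Theta_{aa}\ge1$, every edge has $|\Theta_{ab}|\ge\theta$. Each misclassified pair therefore has $|F_{ab}|\ge\theta/4$, and there are at most $16\|F\|_F^2/\theta^2$ such pairs. ∎

## Appendix C. The number of wrong edges

### C.1 Local tests

Fix an integer $m\ge1$. Let $\Theta,\Theta'\succ0$ have degree at most $k$, and let $J\subseteq[d]$ with $1\le|J|\le2m$. Write $p,p'$ for the conditional densities of $x_J$ given $x_{J^c}$ under the two models. For $\zeta\in\mathbb R^J$, define
$$Q=\{x:p'(x_J\mid x_{J^c})>p(x_J\mid x_{J^c})\},\qquad Q_\zeta=\{x:(\zeta-\Theta_{JJ}^{-1}\Theta_{JJ^c}x_{J^c},\ x_{J^c})\in Q\}.$$
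Let $\mathcal A_m$ be the family of all these sets, over all $\Theta,\Theta',J,\zeta$. For a signed measure $\mu$, put $\|\mu\|_m=\sup_{Q\in\mathcal A_m}|\mu(Q)|$.

**Lemma C.1.** *The VC dimension of $\mathcal A_m$ is at most $Cmk\log d$.*

*Proof.* The set $Q$ has the form
$$\big\{x:\ (\Theta x)_J^\top\Theta_{JJ}^{-1}(\Theta x)_J-(\Theta'x)_J^\top(\Theta'_{JJ})^{-1}(\Theta'x)_J>t\big\}.$$
Fix the type of set, the set $J$, and the supports of the rows of $\Theta,\Theta'$ indexed by $J$. There are at most $d^{Cmk}$ choices. The entries of these rows, together with $\zeta$ and $t$, make up at most $b=11mk$ real parameters.

After clearing positive determinants, membership of a fixed point is decided by the sign of a polynomial of degree at most $Cd$ in these parameters. By Warren's bound [War68, GJ95], $N\ge b$ polynomials of degree at most $D$ in $b$ variables have at most $(8eDN/b)^b$ sign patterns. A shattered set of size $N\ge b$ therefore satisfies $2^N\le d^{Cb}(CdN/b)^b$. This gives $N\le Cb\log d$. ∎

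The two models may have very different marginals on $J^c$. The sets $Q_\zeta$ cancel that difference.

**Lemma C.2.** *For $\Theta,\Theta',J$ as above,*
$$\|\mathbb P_\Theta-\mathbb P_{\Theta'}\|_m\ge\frac1{400}\min\big\{1,\ \|\Theta_{JJ}^{-1/2}\Theta'_{JJ}\Theta_{JJ}^{-1/2}-I\|_F\big\}.$$

*Proof.* By [DMR18, Theorem 1.1], centered Gaussians with precision matrices $\Omega,\Omega'$ satisfy
$$\frac1{100}\le\frac{\mathrm{TV}(\mathbb P_\Omega,\mathbb P_{\Omega'})}{\min\{1,\|\Omega^{-1/2}\Omega'\Omega^{-1/2}-I\|_F\}}\le\frac32 . \tag{5}$$
For arbitrary means, the lower bound holds with $1/200$. Indeed, taking the difference of two independent copies removes the means and at most doubles the distance.

Draw $\zeta\sim\mathcal N(0,\Theta_{JJ}^{-1})$. Then $\mathbb E_\zeta\mathbf 1_{Q_\zeta}(x)=\mathbb P_\Theta(Q\mid x_{J^c})$. It follows that
$$\mathbb P_\Theta(Q)-\mathbb E_\zeta\mathbb P_\Theta(Q_\zeta)=0,$$
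$$\mathbb P_{\Theta'}(Q)-\mathbb E_\zeta\mathbb P_{\Theta'}(Q_\zeta)=\mathbb E_{\Theta'}\mathrm{TV}\big(p(\cdot\mid x_{J^c}),p'(\cdot\mid x_{J^c})\big).$$
The left sides differ by at most $2\|\mathbb P_\Theta-\mathbb P_{\Theta'}\|_m$. The two conditional laws are Gaussian with precision matrices $\Theta_{JJ}$ and $\Theta'_{JJ}$, which proves the claim. ∎

**Lemma C.3.** *Let $\Theta,\Theta'\in\mathcal C(k,\theta,\Lambda)$ and $\theta\sqrt m\le2$. If $\|\mathbb P_\Theta-\mathbb P_{\Theta'}\|_m<\theta\sqrt m/3200$, then*
$$|\mathcal E(\Theta)\,\triangle\,\mathcal E(\Theta')|\le2\lceil\Lambda\rceil^2(m-1).$$

*Proof.* We use the partition theorem of Marcus, Spielman and Srivastava [MSS15, Corollary 1.5]. If $\sum_av_av_a^\top=I$ and $\|v_a\|_2^2\le\delta$, then for every positive integer $g$ the indices split into $g$ parts, each satisfying
$$\Big\|\sum_{a\in\text{part}}v_av_a^\top\Big\|_{\rm op}\le(g^{-1/2}+\delta^{1/2})^2.$$
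By padding with short vectors, the same holds when $\sum_av_av_a^\top\preceq I$.

Write $\bar\Theta$ as the Gram matrix of unit vectors $u_a$. Apply the theorem to $v_a=u_a/\sqrt\Lambda$ with $g=\lceil\Lambda\rceil$. Each part has $\|\sum u_au_a^\top\|_{\rm op}\le4$. Hence $\|\bar\Theta_{JJ}\|_{\rm op}\le8$ whenever $J$ lies in the union of two parts.

Suppose that such a union contains $m$ edges of $\mathcal E(\Theta)\setminus\mathcal E(\Theta')$, and let $J$ be the set of their endpoints. The Frobenius norm in Lemma C.2 is unchanged by a common rescaling of the coordinates, so we may compute it with $\Theta=\bar\Theta$. It is then at least
$$\|\Theta'_{JJ}-\Theta_{JJ}\|_F/8\ge\theta\sqrt m/8.$$
Lemma C.2 now contradicts the hypothesis. Thus $|\mathcal E(\Theta)\setminus\mathcal E(\Theta')|\le g^2(m-1)$. Exchanging the two models completes the proof. ∎

### C.2 Upper and lower bounds

*Proof of Theorem 4.2(a).* Let $m=\lceil C_2\epsilon^2/\theta^2\rceil$ for a large constant $C_2$. If $C_2\epsilon^2\le1$, then $\theta\sqrt m\le2$.

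Let $\widehat{\mathbb P}$ be the empirical law of the observations. Choose $\Theta'\in\mathcal C(k,\theta,\Lambda)$ that minimizes $\|\mathbb P_{\Theta'}-\widehat{\mathbb P}\|_m$ up to an additive $\epsilon$, and output $\mathcal E(\Theta')$.

We apply the VC inequality to the uncorrupted samples in the adaptive model, and to the observed samples in the oblivious model. By Lemma C.1, with probability at least $1-d^{-2}$,
$$\|\widehat{\mathbb P}-\mathbb P_\Theta\|_m\le\epsilon+C\sqrt{mk\log d/n}.$$
On this event,
$$\|\mathbb P_{\Theta'}-\mathbb P_\Theta\|_m\le3\epsilon+2C\sqrt{mk\log d/n}<\theta\sqrt m/3200,$$
provided that $C_2$ and $n\theta^2/(k\log d)$ are large enough. Lemma C.3 and $m-1\le C_2\epsilon^2/\theta^2$ finish the proof. ∎

*Proof of Theorem 4.2(b).* Let $h=\lfloor\Lambda/2\rfloor$, and let $u,v\in\mathbb R^{2h}$ be the indicators of the first and last $h$ coordinates. For $t\in\{0,\theta\}$, consider the block
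$$I+uu^\top+vv^\top+2t(uv^\top+vu^\top).$$
Its diagonal entries are $2$, and its eigenvalues lie in $\{1,\ 1+h\pm2th\}$. Its degree is at most $2h-1\le k$. Its nonzero normalized off-diagonal entries are $1/2$ or $\theta$, and its normalized operator norm is at most $h+\frac12\le\Lambda$. For $h=1$, its spectrum lies in $[1,3]$.

Let $\Theta^t$ consist of $g=\lfloor\epsilon^2/(72\theta^2)\rfloor\ge1$ such blocks, padded with an identity matrix. The blocks fit because $d\ge\Lambda\epsilon^2/\theta^2$. The two graphs differ in $gh^2\ge c\Lambda^2\epsilon^2/\theta^2$ edges.

In each block, the nonzero eigenvalues of the relative perturbation are $\pm2\theta h/(1+h)$. By (5),
$$\mathrm{TV}(\mathbb P_{\Theta^0},\mathbb P_{\Theta^\theta})\le\tfrac32\theta\sqrt{8g}\le\epsilon/2 .$$
An oblivious adversary can thus turn the first law into the second. An adaptive adversary can use an optimal coupling to turn the first sample into the second, and by Markov's inequality it stays within budget with probability at least $1/2$. On identical data, any output is at distance at least $gh^2/2$ from one of the two graphs. So for one of the two models, this error occurs with probability at least $1/4$. ∎

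*Proof of Proposition 4.1.* On $\mathbb R^2$, let $\mu_0=\mathcal N(0,I)$, and let $\mu_1$ be the centered Gaussian with precision matrix $I+\epsilon\mathbf 1\mathbf 1^\top$. Its normalized off-diagonal entry is $\epsilon/(1+\epsilon)\ge\epsilon/2$. Also
$$\frac{d\mu_1}{d\mu_0}\le\sqrt{1+2\epsilon}\le\frac1{1-\epsilon}.$$
Hence $\mu_2=(\mu_0-(1-\epsilon)\mu_1)/\epsilon$ is a probability measure, and it is invariant under $x\mapsto-x$.

Take the contaminated law $(1-\epsilon)\mu_1^{\otimes d/2}+\epsilon\mu_2^{\otimes d/2}$. A matched pair has law $\mu_0$. An unmatched pair consists of two independent symmetric variables under each mixture component. ∎

## Appendix D. The low-degree lower bound

*Proof of Theorem 4.3.* Given $\pi$, sample $i$ has law $\mathcal N_{\pi,\omega_i}$. Here the $\omega_i$ are i.i.d., equal to $\theta$ with probability $1-\epsilon$ and to $-\kappa\theta$ otherwise. Thus
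$$\mathbb E\omega=0,\qquad\mathbb E\omega^2=\kappa\theta^2,\qquad|\mathbb E\omega^l|\le\kappa\theta^2(\kappa\theta)^{l-2}\quad(l\ge2).$$

Let $H_j$ be the orthonormal Hermite polynomials. For $\alpha,\beta\in\mathbb N^{n\times m}$, put
$$H_{\alpha,\beta}=\prod_{i,a}H_{\alpha_{ia}}(y_{ia})H_{\beta_{ia}}(z_{ia}).$$
These form an orthonormal basis under $\mathbb Q$. By Cauchy–Schwarz, it suffices to show that
$$\Xi:=\sum_{|\alpha|+|\beta|\le D}(\mathbb E_{\mathbb P}H_{\alpha,\beta})^2\le e^{2nD^2\theta^4/\epsilon^2},$$
since the constant polynomial contributes $1$ to $\Xi$.

Standard normals with correlation $\omega$ satisfy $\mathbb EH_i(y)H_j(z)=\omega^i\mathbf 1\{i=j\}$. Let $O(\alpha)$ be the orbit of $\alpha$ under column permutations, and let $g_i=\sum_a\alpha_{ia}$. Averaging over $\pi$ gives
$$\mathbb E_{\mathbb P}H_{\alpha,\beta}=\frac{\mathbf 1\{\beta\in O(\alpha)\}}{|O(\alpha)|}\prod_i\mathbb E\omega^{g_i}.$$
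Each orbit in the sum therefore contributes exactly $\prod_i(\mathbb E\omega^{g_i})^2$.

An orbit with row sums $g$ is specified by a set partition of $|g|$ tokens, of which $g_i$ carry the label $i$. So there are at most $|g|^{|g|}\le D^{|g|}$ such orbits. Since $D\kappa^2\theta^2\le1/2$,
$$\Xi\le\Big(1+\sum_{l\ge2}D^l(\mathbb E\omega^l)^2\Big)^n\le\big(1+2D^2\kappa^2\theta^4\big)^n\le e^{2nD^2\theta^4/\epsilon^2}.\qquad∎$$

*From recovery to testing.* Suppose that an estimator using $n-1$ samples makes at most $m/8=d/16$ mistakes, with probability $1-o(1)$ under $\mathbb P$. Delete every output edge that touches another output edge. Each false edge removes at most two true ones, so the remaining matching contains at least $3m/4$ true edges.

On the last sample, sum $x_ax_b$ over this matching. Under $\mathbb Q$, the sum has mean zero and variance at most $m$. Under $\mathbb P$, if the last sample is an inlier, the sum has mean at least $3m\theta/4$ and variance $O(m)$. When $m\theta^2\to\infty$, thresholding at $m\theta/2$ gives error probabilities $o(1)$ under $\mathbb Q$ and at most $\epsilon+o(1)$ under $\mathbb P$.

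## References

- [BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
- [BDLS17] S. Balakrishnan, S. Du, J. Li, A. Singh. Computationally efficient robust sparse estimation in high dimensions. COLT, 2017.
- [CDG19] Y. Cheng, I. Diakonikolas, R. Ge. High-dimensional robust mean estimation in nearly-linear time. SODA, 2019.
- [CLL11] T. Cai, W. Liu, X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. JASA, 2011.
- [DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- [DM22] A. Dalalyan, A. Minasyan. All-in-one robust estimator of the Gaussian mean. Ann. Statist., 2022.
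- [DMR18] L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.
- [DMR20] L. Devroye, A. Mehrabian, T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. Electron. J. Stat., 2020.
- [EH23] D. Elimelech, W. Huleihel. Phase transitions in the detection of correlated databases. ICML, 2023.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn., 1995.
- [JL15] V. Jog, P.-L. Loh. On model misspecification and KL separation for Gaussian graphical models. ISIT, 2015.
- [JvdG15] J. Janková, S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. Electron. J. Stat., 2015.
- [LB20] H. Liu, R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. Inf. Inference, 2020.
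- [LLC19] L. Liu, T. Li, C. Caramanis. High dimensional robust $M$-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237.
- [LM17] G. Lecué, S. Mendelson. Sparse recovery under weak moment assumptions. JEMS, 2017; arXiv:1401.2188.
- [LN24] C.-H. Liu, G. Novikov. Robust sparse regression with non-isotropic designs. arXiv:2410.23937.
- [LT18] P.-L. Loh, X. L. Tan. High-dimensional robust precision matrix estimation: cellwise corruption under $\epsilon$-contamination. Electron. J. Stat., 2018.
- [MB06] N. Meinshausen, P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. Ann. Statist., 2006.
- [MSS15] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. Ann. of Math., 2015.
- [MVL20] S. Misra, M. Vuffray, A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. COLT, 2020.
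- [OJN26] S. Ozminkowski, H. Jiang, M. Neykov. Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.
- [PS26] C. Peng, X. Shen. Robust latent variable graphical models: exact recovery and fundamental limits. arXiv:2610.27010.
- [War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
- [WG17] L. Wang, Q. Gu. Robust Gaussian graphical model estimation with arbitrary corruption. ICML, 2017.
- [Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist., 1985.
- [YL15] E. Yang, A. Lozano. Robust Gaussian graphical modeling with the trimmed graphical Lasso. NeurIPS, 2015.
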